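# The Exact Cost of Block-Conditional Missingness in Gaussian State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-conditional missing at random (BCMAR) models let the missingness of each block depend on all earlier values, including values that were never recorded. The block-monotone reduced likelihood avoids modeling such a mechanism by dropping everything after the first gap, which in a long series is almost everything. We determine how much of this information can be recovered in regression with stationary Gaussian state-space errors of any order and dimension. We assume that the error model is known and has nonsingular transition and filter matrices. Each block is wholly observed or wholly missing, and its conditional probability of being missing is at most a known $\varepsilon$. The mechanism is otherwise arbitrary. Below a critical value of $\varepsilon$, the asymptotic minimax variance equals that of the *complete* series observed with added white noise, whose covariance comes from a Riccati equation. A linear estimator attains this variance. At and above the critical value, root-$n$ estimation of the mean is impossible. For a scalar series the critical value is the squared determinant of the transition matrix. For the mean of an ARMA$(p,p)$ series, it is unchanged when the parameters are known only to lie in a small neighborhood.

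*Key words and phrases:* Block-conditional MAR models, missing not at random, minimax variance, Riccati equation, time series.

## 1. Introduction

Long series of measurements usually have gaps, and the reason for a gap often lies in the past of the series. A patient who felt ill yesterday may skip today's diary entry, whether or not yesterday's entry was made. The standard analysis fits a state-space model by the Kalman filter (Jones, 1980) or the EM algorithm (Shumway and Stoffer, 1982). It relies on the data being missing at random (MAR; Rubin, 1976), which fails when a gap can depend on a value that is itself missing.

Zhou, Little and Kalbfleisch (2010) introduced models that allow such dependence. Let $Z_1,\ldots,Z_n$ be successive blocks, let $M_t=1$ if $Z_t$ is missing and $M_t=0$ otherwise, and let $\mathcal H_t$ be the history of all values and indicators up to block $t$. When blocks are wholly observed or wholly missing, their *block-conditional MAR* (BCMAR) assumption is

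$$
p(Z_t,M_t\mid\mathcal H_{t-1})=p(Z_t\mid\text{earlier values})\;p(M_t\mid\mathcal H_{t-1}). \tag{1.1}
$$

Their block-monotone reduced likelihood uses a block only if all earlier blocks are complete, and so needs no model for the last factor. They asked how much information this loses and studied the question for two blocks. For two categorical variables they found that the loss can be zero.

A single long series is the opposite extreme. If gaps occur independently with probability $\varepsilon$, the reduced likelihood uses at most $(1-\varepsilon)/\varepsilon$ blocks on average, however large $n$ is. Restarting it after each gap is not valid either. When there is measurement error, a missing value affects the prediction of all later values, and it may also affect all later missingness.

We show that a fixed share of the information can nevertheless be recovered, up to a critical rate of missingness, and we find the share exactly. Take a scalar Gaussian state-space series satisfying the conditions of Section 2, with known transition matrix $A$ and spectral density $f$. Assume only (1.1) and $\Pr(M_t=1\mid\mathcal H_{t-1})\le\varepsilon$. The mean can then be estimated at rate $\sqrt n$, uniformly over mechanisms, if and only if $\varepsilon<(\det A)^2$. Its asymptotic minimax variance is $f(0)+\omega$, where $f(0)$ is the complete-data variance and $\omega$ solves

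$$
\frac1{2\pi}\int_{-\pi}^{\pi}\log\Bigl(1+\frac{f(\lambda)}{\omega}\Bigr)\,d\lambda=\log\frac{(\det A)^2}{\varepsilon}. \tag{1.2}
$$

Thus the unknown mechanism costs exactly as much as added white noise of variance $\omega$. The same $\omega$ serves for all the regression designs considered, and the equivalence with white noise extends to vector blocks.

Much of the work on related mechanisms concerns a fixed number of variables (Robins, 1997; Little and Zhang, 2011; Mohan, Pearl and Tian, 2013; Bhattacharya et al., 2019). Ma et al. (2024) give minimax results for independent observations missing not at random. For dynamic models, Dalle and de Castro (2021) study randomly sampled autoregressions, and Plevrakis (2021) studies censoring by known sets. Hu and Wager (2023) show that a hidden state can prevent root-$n$ policy evaluation. We know of no earlier efficiency bound for a series under (1.1).

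Several of our tools are borrowed. Martingale estimating equations for dropout appear in Diggle, Farewell and Henderson (2007). Our use of later measurements in place of missing ones resembles the use of shadow variables (Miao and Tchetgen Tchetgen, 2016). The Riccati recursion of Section 2, and its critical values for one input and for full-rank input, come from estimation and control over lossy links (Sinopoli et al., 2004; Elia, 2005; Schenato et al., 2007). So does the second-moment equivalence of independent erasures and additive noise (Silva and Pulgar, 2011). We reprove what we need from that literature. There the threshold comes from an unstable physical system. Here the series is stable, and the main task is to show that a control problem governs *all* estimators under nonignorable missingness.

Section 2 introduces the model and the estimating equations. Section 3 finds the minimax variance. Section 4 gives explicit formulas, which Section 5 illustrates. Section 6 treats unknown dynamics, and Section 7 discusses the scope of the results.

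## 2. Estimation of BCMAR State-Space Models Using Sequential Weights

Let $Z_t\in\mathbb R^d$ follow a regression with errors in innovations form:

$$
Z_t=x_t\beta+Y_t,\qquad Y_t=CX_t+De_t,\qquad X_{t+1}=AX_t+Ke_t . \tag{2.1}
$$

The $e_t$ are independent $N(0,I_d)$, the state $X_t\in\mathbb R^p$ is stationary, and the $x_t$ are fixed matrices. Until Section 6, the matrices $A,K,C,D$ are known. We assume the following.

- **(A1)** $D$ is nonsingular. The transition matrix $A$ and the filter matrix $F=A-KD^{-1}C$ have all eigenvalues inside the unit circle. The pair $(A,K)$ is controllable and $(A,C)$ is observable.
- **(A2)** $A$ and $F$ are nonsingular.
- **(A3)** The $x_t$ are bounded, $n^{-1}\sum_{t\le n}x_t\otimes x_{t+l}$ converges for each $l\ge0$, and $\lim n^{-1}\sum_{t\le n}x_t'x_t$ is positive definite.

Condition (A1) says that the model is stable, invertible and minimal. Condition (A2) holds for almost all parameter values. It also holds for a latent autoregression with nonsingular transition matrix that is observed with independent, nonsingular measurement error.

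Write $Y_t=\sum_{l\ge0}\Psi_le_{t-l}$, $\Gamma_l=E(Y_{t+l}Y_t')$ and $f(\lambda)=\sum_l\Gamma_le^{-il\lambda}$. For a covariance matrix $\Omega$, let $\Lambda_l$ be the Fourier coefficients of $(f+\Omega)^{-1}$. They decay geometrically. Put

$$
J_n(\Omega)=n^{-1}\sum_{s,t=1}^n x_s'\Lambda_{s-t}x_t,\qquad J(\Omega)=\lim_nJ_n(\Omega).
$$

The limit exists and is positive definite by (A3). It is the information per block about $\beta$ when the complete series is observed with added independent $N(0,\Omega)$ noise. For a mean, $x_t=I_d$ and $J(\Omega)^{-1}=f(0)+\Omega$.

We include $X_1$ in the history, as an initial block that is never observed. For $0<\varepsilon<1$, let $\mathcal M_\varepsilon$ be the class of mechanisms for which

$$
e_t\text{ is independent of }(\mathcal H_{t-1},M_t),\qquad \Pr(M_t=1\mid\mathcal H_{t-1})\le\varepsilon .
$$

The first condition is (1.1). The *Bernoulli mechanism* is the member under which the $M_t$ are independent of each other and of the series, with mean $\varepsilon$.

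### 2.1 A martingale identity

Given weights $w_t\in\mathbb R^d$, consider sequences satisfying

$$
y_t=A'y_{t+1}+C'w_t,\qquad h_t=D'w_t+K'y_{t+1}. \tag{2.2}
$$

Say that an *input* $b$ has *state* $\xi$ and *output* $o$ if $\xi_{t+1}=A\xi_t+Kb_t$ and $o_t=C\xi_t+Db_t$. Direct substitution gives

$$
h_t'b_t=w_t'o_t+y_{t+1}'\xi_{t+1}-y_t'\xi_t . \tag{2.3}
$$

Call the weights *admissible* if $w_t$ is a function of $M_1,\ldots,M_t$ that vanishes when $M_t=1$. Start from $y_1=0$ and solve (2.2) forward, so that $y_{t+1}=A'^{-1}(y_t-C'w_t)$. Then $h_t$ is also a function of $M_1,\ldots,M_t$, and

$$
\sum_{t=1}^nw_t'(Z_t-x_t\beta)=\sum_{t=1}^nh_t'e_t-y_{n+1}'X_{n+1}. \tag{2.4}
$$

The left side involves only observed data. The sum on the right is a martingale under every BCMAR mechanism. The difficulty is that the forward recursion is explosive, and the weights can correct it only at observed times.

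We also use the following consequence of controllability:

$$
y_t,\ldots,y_{t+p}\ \text{ are fixed linear functions of }\ (h_s,w_s),\quad t\le s<t+p. \tag{2.5}
$$

Indeed, removing the terms in $w$ from $h_{t+p-1-i}$ leaves $K'A'^{\,i}y_{t+p}$, for $0\le i<p$. These vectors determine $y_{t+p}$, and (2.2) gives the earlier values.

The next lemma reduces the choice of weights to the Bernoulli case.

**Lemma 1.** *Let $\zeta_{t+1}$ be a fixed linear function of $(\zeta_t,w_t)$, for $t\le n$. Let the cost be a sum of quadratic forms in the $(\zeta_t,w_t)$, such that from every time and state the remaining cost is bounded below. There are admissible weights, linear in $\zeta_1$, that minimize expected cost under the Bernoulli mechanism. Under every mechanism in $\mathcal M_\varepsilon$, their expected cost given the initial history is at most this minimum.*

*Proof.* Put $U_{n+1}=0$. Let $c_t(\zeta,w)$ be the cost at time $t$ plus $U_{t+1}$ at the next state, and let

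$$
U_t(\zeta)=\varepsilon\,c_t(\zeta,0)+(1-\varepsilon)\min_wc_t(\zeta,w).
$$

By induction these functions are quadratic forms, and the minimizer can be taken linear in $\zeta$. Use it whenever $M_t=0$. By dynamic programming, $U_1(\zeta_1)$ is the Bernoulli minimum. Since $\min_wc_t(\zeta,w)\le c_t(\zeta,0)$, every mechanism in $\mathcal M_\varepsilon$ gives $E\{c_t(\zeta_t,w_t)\mid\mathcal H_{t-1}\}\le U_t(\zeta_t)$. Summing over $t$ proves the claim. ∎

### 2.2 The Riccati recursion

For a positive semidefinite $p\times p$ matrix $P$, define

$$
Q_P(y,w)=|D'w+K'y_+|^2+y_+'Py_+,\qquad y_+=A'^{-1}(y-C'w).
$$

Let $H(P)$ be the matrix of the form $Q_P(0,\cdot)$. It is positive definite, because $H(P)\ge(D-CA^{-1}K)(D-CA^{-1}K)'$ and $\det(D-CA^{-1}K)=\det D\det F/\det A\ne0$. Let $G(P)y$ minimize $Q_P(y,\cdot)$. Define $R(P)$ and $\Omega(P)$ by

$$
y'R(P)y=\varepsilon\,Q_P(y,0)+(1-\varepsilon)\min_wQ_P(y,w),\qquad \Omega(P)=\frac{\varepsilon}{1-\varepsilon}H(P).
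$$

If $M$ is Bernoulli with mean $\varepsilon$ and $w^\circ=(1-\varepsilon)v$, then

$$
\begin{aligned}
E\,Q_P\bigl(y,(1-M)v\bigr)&=Q_P(y,w^\circ)+w^{\circ\prime}\Omega(P)w^\circ\\
&=y'R(P)y+(1-\varepsilon)\{v-G(P)y\}'H(P)\{v-G(P)y\}.
\end{aligned} \tag{2.6}
$$

The first equality separates mean and variance, and the second completes the square.

Set $P_0=0$, $P_{j+1}=R(P_j)$ and $\Omega_j=\Omega(P_j)$. Then $y'P_jy$ is the least value of $E\sum_{t\le j}|h_t|^2$ over admissible weights under the Bernoulli mechanism, starting from $y_1=y$. The $P_j$ are nondecreasing in $j$, and are continuous and nondecreasing in $\varepsilon$.

Call a matrix $G$ *stabilizing* if the weights $w_t=(1-M_t)Gy_t$ make $E|y_t|^2$ decay geometrically under the Bernoulli mechanism, from every $y_1$. This is a strict bound on the spectral radius of the linear map on second moments. It therefore survives small changes in $\varepsilon$ and $A$.

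**Lemma 2.** *There is $\varepsilon_c>0$ such that $(P_j)$ is bounded exactly when $\varepsilon<\varepsilon_c$. Every eigenvalue $\alpha$ of $A$ satisfies $\varepsilon_c\le|\alpha|^2$. If $\varepsilon<\varepsilon_c$, then $P=\lim P_j$ solves $P=R(P)$ and $G(P)$ is stabilizing. If $\varepsilon\ge\varepsilon_c$, then $(\Omega_j)$ is unbounded.*

*Proof.* The events that the first $i$ blocks are missing give

$$
y'P_jy\ge\sum_{i=1}^j\varepsilon^i\,|K'A'^{-i}y|^2 .
$$

By controllability, $P_p$ is positive definite and $K'y\neq0$ for every complex eigenvector $y$ of $A'$. Hence $(P_j)$ is unbounded if $\varepsilon\ge|\alpha|^2$.

If $(P_j)$ is bounded, its limit solves $P=R(P)$. With the feedback $G(P)$, (2.6) gives

$$
E(y_{p+1}'Py_{p+1})=y_1'Py_1-E\sum_{t\le p}|h_t|^2\le y_1'(P-P_p)y_1,
$$

so $G(P)$ is stabilizing. Conversely, any stabilizing feedback bounds $(P_j)$. The set of $\varepsilon$ with bounded $(P_j)$ is therefore open, and it is an interval by monotonicity. It contains all small $\varepsilon$, since by observability some feedback stabilizes the recursion when there are no gaps.

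Finally, suppose that $(\Omega_j)$ is bounded. The subspace $\{y:\sup_jy'P_jy<\infty\}$ then contains the range of $A'^{-1}C'$. It is invariant under $A'^{-1}$, because $P_{j+1}\ge\varepsilon A^{-1}P_jA'^{-1}$. By observability it is all of $\mathbb R^p$, so $\varepsilon<\varepsilon_c$. ∎

## 3. The Minimax Variance Under an Unrestricted BCMAR Mechanism

For a contrast $a'\beta$, define the asymptotic minimax variance

$$
V(a)=\lim_{L\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{\beta,\,\mathcal M_\varepsilon}E\min\{n(\hat\tau-a'\beta)^2,L\},
$$

where $\hat\tau$ ranges over all functions of the observed data. Say that $a'\beta$ is *not root-$n$ estimable* if, for every $L$,

$$
\inf_{\hat\tau}\ \sup_{\beta,\,\mathcal M_\varepsilon}\Pr(\sqrt n\,|\hat\tau-a'\beta|>L)\to1 .
$$

**Theorem 1.** *Assume (A1)–(A3).*

*(a) Let $\varepsilon<\varepsilon_c$ and $\Omega=\lim\Omega_j$. Then*

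$$
V(a)=a'J(\Omega)^{-1}a\quad\text{for every }a.
$$

*One estimator $\hat\beta$, linear in the observed values with coefficients depending on the missing-data pattern, satisfies for all $a$ and $L$*

$$
\limsup_n\ \sup_{\beta,\,\mathcal M_\varepsilon}E\min\{n(a'\hat\beta-a'\beta)^2,L\}\le V(a).
$$

*(b) Let $\varepsilon\ge\varepsilon_c$. If $d=1$, no nonzero contrast is root-$n$ estimable. If $x_t=I_d$, at least one coordinate of the mean is not root-$n$ estimable.*

### 3.1 An estimator that attains the bound

Let $\varepsilon<\varepsilon_c$, and write $P=\lim P_j$, $G=G(P)$, $J_n=J_n(\Omega)$ and $J=J(\Omega)$. Consider the cost

$$
n\sum_{t=1}^n|h_t|^2+n^{3/2}|y_{n+1}|^2+n^{1/2}\Bigl|\sum_{t=1}^nx_t'w_t-a\Bigr|^2 . \tag{3.1}
$$

Lemma 1, with state $(y_t,\sum_{s<t}x_s'w_s-a)$ and $y_1=0$, gives optimal weights of the form $w_t=W_ta$. They are computed by one backward and one forward pass. The estimator is

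$$
\hat\beta=\Bigl(\sum_tW_t'x_t\Bigr)^{-1}\sum_tW_t'Z_t ,
$$

with $\hat\beta=0$ if the matrix is singular.

We claim that the Bernoulli minimum of (3.1) is at most $a'J^{-1}a+o(1)$. For all integers $t$, put

$$
m_t=n^{-1}\sum_{s=1}^n\Lambda_{t-s}x_sJ_n^{-1}a,\qquad \bar y_t=\sum_{l\ge0}A'^{\,l}C'm_{t+l},\qquad \bar h_t=D'm_t+K'\bar y_{t+1}.
$$

These sequences satisfy (2.2) and are uniformly $O(1/n)$. Also $\sum_{t=1}^nx_t'm_t=a$. Since $\sum_tm_t'Y_t=\sum_t\bar h_t'e_t$,

$$
\sum_t\bigl(|\bar h_t|^2+m_t'\Omega m_t\bigr)=\sum_{s,t}m_s'\Gamma_{s-t}m_t+\sum_tm_t'\Omega m_t=n^{-1}a'J_n^{-1}a .
$$

Now use the admissible weights

$$
w_t=(1-M_t)v_t,\qquad v_t=\frac{m_t}{1-\varepsilon}+G(y_t-\bar y_t). \tag{3.2}
$$

The vector $v_t-Gy_t$ is nonrandom. Applying (2.6) at $(y_t,v_t)$ and at $(\bar y_t,m_t/(1-\varepsilon))$ therefore gives

$$
E\bigl(|h_t|^2+y_{t+1}'Py_{t+1}-y_t'Py_t\bigr)=|\bar h_t|^2+m_t'\Omega m_t+\bar y_{t+1}'P\bar y_{t+1}-\bar y_t'P\bar y_t .
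$$

Summing shows that the first term of (3.1) has expectation at most $a'J_n^{-1}a+O(1/n)$.

Next put $\tilde y_t=y_t-\bar y_t$ and $B_t=A'^{-1}\{I-(1-M_t)C'G\}$. Then $\tilde y_{t+1}-B_t\tilde y_t$ is $O(1/n)$ and depends only on $M_t$. Products of the independent matrices $B_t$ decay geometrically in $L^2$, by Lemma 2. Thus $\|\tilde y_t\|_2=O(1/n)$ uniformly, and the second term of (3.1) has expectation $O(n^{-1/2})$.

For the third term, let $\eta_t=(\varepsilon-M_t)v_t$. These are martingale differences with $\|\eta_t\|_2=O(1/n)$, and

$$
w_t-m_t=(1-\varepsilon)G\tilde y_t+\eta_t,\qquad \tilde y_{t+1}=(EB_t)\tilde y_t-A'^{-1}C'\eta_t .
$$

The powers of $EB_t$ decay geometrically. Hence $\sum_tx_t'(w_t-m_t)$ is a combination of the $\eta_t$ with bounded nonrandom coefficients, plus $O(1/n)$. Its mean square is $O(1/n)$, which proves the claim.

By Lemma 1, the optimal weights have expected cost at most $a'J^{-1}a+o(1)$ under every mechanism in $\mathcal M_\varepsilon$. Consequently $\sum_tW_t'x_t\to I$ and $\sqrt n\,y_{n+1}\to0$ in probability, uniformly over the class. By (2.4),

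$$
\sqrt n\,a'(\hat\beta-\beta)=\sqrt n\sum_th_t'e_t+o_p(1).
$$

The leading term has second moment $nE\sum_t|h_t|^2\le a'J^{-1}a+o(1)$. The truncated loss is bounded and Lipschitz, so the upper bound in Theorem 1 follows.

### 3.2 Least favorable mechanisms

An arbitrary estimator may weight an observation according to later gaps, and it need not be linear. We show that neither freedom helps, by constructing mechanisms that conceal as much as possible of a change in $\beta$.

Fix any $\varepsilon\in(0,1)$, an integer $j$ and a direction $u$ for $\beta$. Write $\Omega=\Omega_j$. Let $r_t=x_tu$ for $1\le t\le n$, and $r_t=0$ otherwise. Let $g$ be the input with initial state $\xi_1=0$ and output $r$. This input and its state are bounded, because $F$ is stable. Define also the bounded sequences

$$
z_t=\sum_s\Lambda_{t-s}r_s,\qquad \rho_t=\sum_{l\ge0}\Psi_l'z_{t+l}.
$$

The input $\rho$, run from the infinite past, has output $\sum_s\Gamma_{t-s}z_s=r_t-\Omega z_t$. Therefore

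$$
g-\rho\ \text{ has bounded state and output }\ \Omega z,\qquad \sum_t\bigl(|\rho_t|^2+z_t'\Omega z_t\bigr)=n\,u'J_n(\Omega)u. \tag{3.3}
$$

All these bounds are uniform in $n$.

Take a segment of $T$ consecutive times, relabeled $1,\ldots,T$, with Bernoulli indicators. Consider sequences $b_1,\ldots,b_T$ that may depend on the whole pattern in the segment, with inner product $\langle b,\tilde b\rangle=E\sum_tb_t'\tilde b_t$. Let $\Pi$ be the orthogonal projection

$$
(\Pi b)_t=E(b_t\mid M_1,\ldots,M_t).
$$

Let $\mathcal N$ be the subspace of inputs which, for every pattern, lead from state $\xi_1=0$ to state $\xi_{T+1}=0$ and have zero output at all observed times. Adding such an input to the innovations changes no observed value, inside or outside the segment.

**Lemma 3.** *There is a constant $c$, independent of $n$, $T$ and the segment, such that*

$$
\min_{b\in\mathcal N}\|g-\Pi b\|^2\le\sum_{t=1}^T\bigl(|\rho_t|^2+z_t'\Omega z_t\bigr)+c .
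$$

*Proof.* Let $h=g-\Pi b$ be the minimizing residual. Then $h=\Pi h$ and $h\perp\Pi\mathcal N$, so $h\perp\mathcal N$. Also

$$
\|h\|^2=2\langle h,g\rangle-\|h\|^2. \tag{3.4}
$$

*Step 1: after a short delay, $h$ comes from admissible weights.* Every pattern has positive probability, so orthogonality to $\mathcal N$ holds pattern by pattern. For each pattern, the functional $b\mapsto\sum_th_t'b_t$ on inputs with $\xi_1=0$ thus has the form $\sum_tw_t'o_t+y_{T+1}'\xi_{T+1}$, where $w_t=0$ at missing times. Define $y_t$ backward by the first equation of (2.2). By (2.3), the second equation also holds. At this point $w$ and $y$ may depend on the whole pattern.

Let $\tau$ be the end of the first run of $p$ missing blocks, or $T$ if there is none. It is a stopping time, and $E\tau\le p\varepsilon^{-p}$. The weights vanish on that run. So if $\tau<T$, (2.5) shows that $y_{\tau+1}$ is determined by $M_1,\ldots,M_\tau$. Eliminating $w_t$ from (2.2) gives

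$$
y_t=F'y_{t+1}+C'D'^{-1}h_t .
$$

Since $F$ is nonsingular, this can be solved forward. Hence, for $t>\tau$, both $y_{t+1}$ and $w_t=D'^{-1}(h_t-K'y_{t+1})$ are functions of $M_1,\ldots,M_t$.

*Step 2: averaging over the gaps.* Condition on $M_1,\ldots,M_\tau$, and denote conditional means by bars. They also satisfy (2.2). Put $P^{(t)}=P_{\min(j,T+1-t)}$ and

$$
q_t(y,w)=Q_{P^{(t+1)}}(y,w)+w'\Omega(P^{(t+1)})w-y'P^{(t)}y .
$$

By (2.6) and $R(P^{(t+1)})\ge P^{(t)}$, this quadratic form is nonnegative, and hence convex. Let $w_t^\circ=E(w_t\mid M_1,\ldots,M_{t-1})$. For $t>\tau$, Step 1, (2.6) and Jensen's inequality give

$$
E\bigl(|h_t|^2+y_{t+1}'P^{(t+1)}y_{t+1}-y_t'P^{(t)}y_t\bigr)=E\,q_t(y_t,w_t^\circ)\ge q_t(\bar y_t,\bar w_t).
$$

Sum over $\tau<t\le T$. The terms in $P^{(t)}$ telescope and cancel, because $P^{(T+1)}=0$ and $\bar y_{\tau+1}=y_{\tau+1}$. With $I=\{t:\tau<t\le T-j\}$, we obtain

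$$
E\sum_{t>\tau}|h_t|^2\ge\sum_{t>\tau}|\bar h_t|^2+\sum_{t\in I}\bar w_t'\Omega\bar w_t . \tag{3.5}
$$

Since $2h_t'g_t-|h_t|^2\le|g_t|^2$, and likewise for $\bar h_t$, the conditional mean of $\sum_{t\le T}(2h_t'g_t-|h_t|^2)$ is at most

$$
\sum_{t\in I}\bigl(2\bar h_t'g_t-|\bar h_t|^2-\bar w_t'\Omega\bar w_t\bigr)+O(\tau+j). \tag{3.6}
$$

*Step 3: comparison with white noise.* If $I$ has fewer than $p$ elements, the sum in (3.6) is bounded above by a constant. Otherwise, apply (2.3) to the input $g-\rho$. By (3.3),

$$
\sum_{t\in I}\bar h_t'g_t=\sum_{t\in I}\bigl(\bar h_t'\rho_t+\bar w_t'\Omega z_t\bigr)+\text{two end terms }\pm\bar y'\xi,
$$

with $\xi$ bounded. By (2.5), the end terms are linear in the first and last $p$ values of $(\bar h,\bar w)$ on $I$, with bounded coefficients. Since $\Omega$ is nonsingular, they can be absorbed by changing $(\rho_t,z_t)$ by bounded amounts at no more than $2p$ times. Completing squares in $\bar h_t$ and $\bar w_t$ then bounds the sum in (3.6) by $\sum_{t\in I}(|\rho_t|^2+z_t'\Omega z_t)+O(1)$. Take expectations and use (3.4). ∎

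We now turn the minimizer into a mechanism. Apply Lemma 3 with a value $\varepsilon'<\varepsilon$ in place of $\varepsilon$, so that $\Omega$ is for the moment computed at $\varepsilon'$. Divide the series into segments of fixed length $T$. In each segment let $s=g-b$, where $b$ is the minimizer of least norm. It is a fixed linear function of $g$ on the segment, so $s$ is uniformly bounded. Take $b=0$ in a final incomplete segment.

Within a segment, expansion in martingale differences gives

$$
s_t-(\Pi s)_t=\sum_{i>t}(M_i-\varepsilon')\,\alpha_{it},
$$

where $\alpha_{it}$ is a function of $M_1,\ldots,M_{i-1}$. For real $\delta$, take $\beta=\delta u$ and

$$
\Pr(M_i=1\mid\mathcal H_{i-1})=\varepsilon'-c_0\tanh\Bigl\{\frac{\delta\,\varepsilon'(1-\varepsilon')}{c_0}\sum_{t<i}\alpha_{it}'e_t\Bigr\}, \tag{3.7}
$$

where $c_0=\min(\varepsilon',\varepsilon-\varepsilon')/2$ and the sum runs over the current segment. Given $\beta$, the earlier innovations are functions of the history. So (3.7) belongs to $\mathcal M_\varepsilon$.

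Put $\tilde e_t=e_t+\delta s_t$. The input $\tilde e$, started from $X_1$, has output $Y_t+\delta x_tu=Z_t$ at every observed time. The observed data are thus a function of $(X_1,\tilde e,M)$ that does not involve $\delta$. It suffices to prove the lower bound for an analyst who sees $(X_1,\tilde e,M)$.

In this experiment the law of $X_1$ does not depend on $\delta$, and the segments are independent of $X_1$ and of each other. The score of a segment at $\delta=0$ has one part from the shift and one from (3.7):

$$
\sum_ts_t'e_t-\sum_i(M_i-\varepsilon')\sum_{t<i}\alpha_{it}'e_t=\sum_t(\Pi s)_t'e_t .
$$

Its variance is $\|g-\Pi b\|^2$. By Lemma 3 and (3.3), the total information divided by $n$ is at most $u'J(\Omega)u+c/T+o(1)$.

For $|\delta|\le1$, the first three derivatives of each segment's log density are bounded by one polynomial in $|\tilde e|$. Taylor expansion and the Lyapunov central limit theorem therefore give local asymptotic normality along any subsequence on which the average information converges. Adjoining an independent normal observation if necessary, we may take the information to equal $\iota=u'J(\Omega)u+c/T$.

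We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). In a locally asymptotically normal sequence with information $\iota$, it bounds the limiting maximum risk for estimating $\delta a'u$, over $\delta=O(n^{-1/2})$, below by the expected loss of an $N(0,(a'u)^2/\iota)$ variable. It applies to both losses $\min(x^2,L)$ and $1\{|x|>L\}$.

Choose $u=J(\Omega)^{-1}a$, let $T\to\infty$, and then let $\varepsilon'\uparrow\varepsilon$. For every $j$, the limiting minimax risk is at least the expected loss of

$$
N\bigl(0,\ a'J(\Omega_j)^{-1}a\bigr).
$$

If $\varepsilon<\varepsilon_c$, letting $j$ and $L$ grow completes part (a). If $\varepsilon\ge\varepsilon_c$, Lemma 2 shows that some diagonal entry of $\Omega_j$ tends to infinity. For $d=1$ this gives $J(\Omega_j)\to0$. For $x_t=I_d$ we have $J(\Omega_j)^{-1}=f(0)+\Omega_j$. This proves part (b), and with it Theorem 1. ∎

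The lower bound does not require the mechanism to see $X_1$. Take $b=0$ on the segments meeting the first $\sqrt n$ times, and compute the innovations in (3.7) as if $X_1=0$. The first change adds $o(n)$ to the information. The second changes the law by $o(1)$ in total variation, since $F$ is stable.

## 4. Explicit Critical Values and Noise Variances

The Riccati iteration can be avoided for scalar series. The critical value is also explicit when each block measures every direction of the state.

**Theorem 2.** *Assume (A1) and (A3).*

*(a) If $d=1$ and (A2) holds, then $\varepsilon_c=(\det A)^2$. For $\varepsilon<\varepsilon_c$, the noise variance $\Omega$ is the unique solution $\omega>0$ of (1.2).*

*(b) If $C$ has rank $p$ and (A2) holds, then $\varepsilon_c$ is the smallest squared modulus of an eigenvalue of $A$.*

*(c) If $d=1$, $F$ is nonsingular and $A$ is singular, then no nonzero contrast is root-$n$ estimable for any $\varepsilon>0$.*

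For a causal, invertible ARMA$(p,q)$ model with $q\ge p$, $q\ge1$ and no common factors, root-$n$ estimation is therefore possible exactly when $q=p$ and $\varepsilon<\phi_p^2$. Here $\phi_p$ is the last autoregressive coefficient.

*Proof.* (a) Fix $\omega>0$, and suppose that $P\ge0$ satisfies

$$
y'Py=\min_w\{Q_P(y,w)+\omega w^2\}\quad\text{for all }y. \tag{4.1}
$$

Such a $P$ exists. Iterating the right side from zero gives an increasing sequence, which is bounded because observability allows $y$ to be steered to zero in $p$ steps. If $G^\circ y$ is the minimizer, then

$$
Q_P(y,w)+\omega w^2-y'Py=\{H(P)+\omega\}(w-G^\circ y)^2 . \tag{4.2}
$$

Along $w_t=G^\circ y_t$ the sum $\sum_t(h_t^2+\omega w_t^2)$ is finite, so $y_t\to0$ by (2.5). Hence $A^\circ=A'^{-1}(I-C'G^\circ)$ has all eigenvalues inside the unit circle.

Apply the Hermitian extension of (4.2) to $w=1$ and $y=(I-zA')^{-1}C'$, where $z=e^{-i\lambda}$. Then $y_+=zy$, and $D+K'y_+=\sum_l\Psi_lz^l$. The terms in $P$ cancel, leaving

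$$
f(\lambda)+\omega=\{H(P)+\omega\}\,|1-G^\circ y|^2=\{H(P)+\omega\}(\det A)^2\,\frac{|\det(A^\circ-zI)|^2}{|\det(I-zA)|^2}.
$$

The logarithms of the last numerator and denominator both integrate to zero over the circle. Therefore

$$
\frac1{2\pi}\int_{-\pi}^\pi\log(f+\omega)\,d\lambda=\log\bigl[\{H(P)+\omega\}(\det A)^2\bigr].
$$

It follows that (1.2) holds if and only if $H(P)+\omega=\omega/\varepsilon$, that is, $\omega=\Omega(P)$.

If $\varepsilon<\varepsilon_c$, then by (2.6) the matrix $P=\lim P_j$ satisfies (4.1) with $\omega=\Omega(P)$. So (1.2) holds, and its positive left side forces $\varepsilon<(\det A)^2$.

Conversely, let $\varepsilon<(\det A)^2$. The left side of (1.2) decreases strictly from infinity to zero as $\omega$ increases, so there is a unique solution. The corresponding $P$ has $\Omega(P)=\omega$, and hence $P=R(P)$ by (2.6). Monotonicity gives $P_j\le P$, so $\varepsilon<\varepsilon_c$.

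(b) Choose $G$ with $C'G=I$. This feedback sets $y$ to zero at the first observed block, so $E|y_{t+1}|^2=\varepsilon^t|A'^{-t}y_1|^2$. It is stabilizing whenever $\varepsilon$ is below the stated value. Lemma 2 gives the reverse inequality.

(c) In Section 3.2, nonsingularity of $A$ was used only to define $\Omega_j$ and to prove (3.5). Take $\xi\ne0$ with $A\xi=0$. Observability gives $C\xi\ne0$, and (2.2) gives $\xi'y_t=(C\xi)w_t$. For $t>\tau$, Step 1 of Lemma 3 shows that $y_t$ is determined before $M_t$, so $w_t$ is too. Since $w_t=0$ when $M_t=1$, it vanishes identically. Thus (3.5) holds by Jensen's inequality for every $\Omega>0$, with $j=0$. The rest of the lower bound is unchanged, and we let $\Omega\to\infty$. ∎

## 5. Numerical Examples

Consider a latent first-order autoregression with coefficient $\phi\ne0$ and innovation variance $q>0$, observed with independent error of variance $r>0$. Then $f(\lambda)=q/|1-\phi e^{i\lambda}|^2+r$ and $\varepsilon_c=\phi^2$.

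The threshold has a simple reading here. Carrying the estimating equation across a missing block multiplies $y_t$ by $1/\phi$. A run of $l$ missing blocks has probability $\varepsilon^l$, so it contributes a term of order $(\varepsilon/\phi^2)^l$ to the variance.

To solve (1.2), write $(f+\omega)|1-\phi e^{i\lambda}|^2=s^2|1-be^{i\lambda}|^2$ with $|b|<1$. Equation (1.2) says that $s^2=\omega\phi^2/\varepsilon$. Matching coefficients shows that $\omega$ is the larger root of

$$
(1-\varepsilon)(\phi^2-\varepsilon)\,\omega^2-\varepsilon\{q+r(1+\phi^2-2\varepsilon)\}\,\omega+\varepsilon^2r^2=0 .
$$

Table 1 evaluates this formula when the latent series and the measurement error both have variance one.

**Table 1.** *Equivalent noise variance, and minimax efficiency $f(0)/\{f(0)+\omega\}$ for the mean relative to complete data*

| $\varepsilon$ | $\omega$, $\phi=0.8$ | Efficiency, $\phi=0.8$ | $\omega$, $\phi=0.5$ | Efficiency, $\phi=0.5$ |
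|---|---|---|---|---|
| 0.1 | 0.30 | 0.97 | 1.28 | 0.76 |
| 0.2 | 0.76 | 0.93 | 7.87 | 0.34 |
| 0.3 | 1.52 | 0.87 | $\infty$ | 0 |
| 0.5 | 6.60 | 0.60 | $\infty$ | 0 |
| 0.6 | 29.2 | 0.25 | $\infty$ | 0 |

With $\phi=0.8$ and missingness probabilities up to 0.3, the estimator retains 87 percent of the complete-data information without any model for the mechanism. With $\phi=0.5$ and the same bound, no estimator retains a positive fraction. The block-monotone reduced likelihood has limiting efficiency zero throughout the table.

In higher order, every root matters for a scalar series. If $A$ has eigenvalues $0.9$, $0.8$ and $0.7$, the critical value is about $0.25$. If the blocks contain enough measurements for $C$ to have rank three, it rises to $0.49$.

## 6. BCMAR Series with Unknown Dynamics

The weights in Section 3 depend on $A$. We now show that, locally, estimating the dynamics does not move the threshold. Let $Z_t=\mu+Y_t$ be scalar, with

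$$
Y_t-\sum_{i=1}^p\phi_iY_{t-i}=\sigma\Bigl(e_t+\sum_{i=1}^p\theta_ie_{t-i}\Bigr).
$$

**Theorem 3.** *Let $(\mu^*,\phi^*,\theta^*,\sigma^*)$ give a causal, invertible model with no common factors, $\sigma^*>0$ and $\theta_p^*\ne0$. Let $\varepsilon<(\phi_p^*)^2$. There are a neighborhood $U$ of this point and estimators, depending only on the point and on $\varepsilon$, such that*

$$
\sup_{U,\ \mathcal M_\varepsilon}E\bigl(|\hat\mu-\mu|+|\hat\phi-\phi|\bigr)=O(n^{-1/2}).
$$

If $\varepsilon\ge(\phi_p^*)^2$, no neighborhood has this property, because the lower bound of Section 3.2 is local and can be centered at $\mu^*$.

*Proof.* Use (2.1) with $C=(1,0,\ldots,0)$, $D=\sigma$ and $K=\sigma(\phi+\theta)$. The matrix $A(\phi)$ has first column $\phi$, ones on the superdiagonal and zeros elsewhere. Let $\gamma_j$ and $\gamma_j^*$ be the true and starred autocovariances. Below, $c$ and $c'$ are positive constants that may change between lines.

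*Step 1: weights with a guaranteed slope.* Fix a trial value $\tilde\phi$ near $\phi^*$. An *episode* starts after a time $s$ and assigns admissible weights $w_j$ to the times $s+j$, for $1\le j\le T$. It has $y_1=0$ and $y_j=A(\tilde\phi)'y_{j+1}+C'w_j$. For $\ell=(\ell_0,\ell_\phi)$, where $\ell_\phi=(\ell_1,\ldots,\ell_p)$, put

$$
B(\ell)=\sum_{j=1}^T\bigl(\ell_0w_j+\gamma_j^*\,\ell_\phi'y_{j+1}\bigr).
$$

We claim that for some $\kappa>1$, uniformly over large $T$ and $\tilde\phi$ near $\phi^*$, the Bernoulli minimum of

$$
E\Bigl\{\sum_{j=1}^T\kappa^j|y_{j+1}|^2-2B(\ell)\Bigr\} \tag{6.1}
$$

is at most $-c|\ell|^2$. To see this, define

$$
\nu_k=\Bigl(1-\sum_i\tilde\phi_i\Bigr)\ell_0+\sum_{i=1}^p\ell_i\gamma^*_{k-i}\quad\text{for }p<k\le N,
$$

and $\nu_k=0$ otherwise. The sequences $\bar y_j=(\nu_j,\ldots,\nu_{j+p-1})'$ and $m_j=\nu_j-\sum_i\tilde\phi_i\nu_{j+i}$ satisfy the episode recursion. For them $B(\ell)=\sum_k\nu_k^2$ when $T\ge N$.

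For a large fixed $N$, this sum is at least $c|\ell|^2$. Indeed, suppose that the expression for $\nu_k$ vanishes for all $k>p$. Letting $k\to\infty$ gives $\ell_0=0$. The product of $\sum_{j\ge1}\gamma_j^*z^j$ and $\sum_{i\ge1}\ell_iz^{i-1}$ is then a polynomial. The first factor has $p$ poles, counted with multiplicity, because the model is invertible and has no common factors. The second has degree less than $p$, so it must be zero.

Track these sequences by (3.2), using the stabilizing feedback of the starred model. That feedback remains stabilizing near $\phi^*$. The resulting weights have $Ew_j=m_j$ and $Ey_j=\bar y_j$, and $E|y_j|^2$ decays geometrically after time $N$. Thus $EB(\ell)\ge c|\ell|^2$ and $E\sum_j\kappa^j|y_{j+1}|^2\le c'|\ell|^2$ for some $\kappa>1$. Multiplying the weights by a small constant proves the claim.

Apply Lemma 1 to (6.1), with $\ell$ as part of the state, and write the optimal weights as $w_j=\ell'W_j^{(s)}$. Since $|w_j|\le c'(|y_j|+|y_{j+1}|)$, we have $|B(\ell)|\le c'|\ell|(\sum_j\kappa^j|y_{j+1}|^2)^{1/2}$. Hence every mechanism in $\mathcal M_\varepsilon$ gives

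$$
E\{B(\ell)\mid\mathcal H_s\}\ge c|\ell|^2,\qquad E\Bigl(\sum_j\kappa^j|y_{j+1}|^2\Bigm|\mathcal H_s\Bigr)\le c'|\ell|^2 . \tag{6.2}
$$

*Step 2: an estimating function.* For a trial mean $\tilde\mu$ and a large constant $L$, use $2T$ consecutive blocks to form

$$
S=\frac1T\sum_{s=1}^T(1-M_s)\,e^{LZ_s}\sum_{j=1}^TW_j^{(s)}(Z_{s+j}-\tilde\mu).
$$

Let $\Delta=(\mu-\tilde\mu,\,L(\phi-\tilde\phi))$ and take $\ell=\Delta$. Because $A(\phi)-A(\tilde\phi)=(\phi-\tilde\phi)C$, the calculation behind (2.4) gives

$$
\begin{aligned}
\sum_jw_j(Z_{s+j}-\tilde\mu)={}&B(\Delta)+\sum_j\Delta_\phi'y_{j+1}\Bigl(\frac{CX_{s+j}}L-\gamma_j^*\Bigr)\\
&+\sum_jh_je_{s+j}-y_{T+1}'X_{s+T+1},
\end{aligned} \tag{6.3}
$$

where $h_j=\sigma w_j+K'y_{j+1}$.

Tilt the joint law by a density proportional to $e^{LZ_s}$. Conditional laws given $\mathcal H_s$ do not change, so (6.2) still holds. The event $M_s=0$ still has probability at least $1-\varepsilon$, by (1.1). The variable $CX_{s+j}$ is now normal with mean $L\gamma_j$ and its original variance.

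Multiply (6.3) by $1-M_s$ and take tilted expectations. The first term contributes at least $c(1-\varepsilon)|\Delta|^2$. By (6.2) and the Cauchy–Schwarz inequality, the second contributes at most

$$
c'|\Delta|^2\Bigl(L^{-1}+\sup_j|\gamma_j-\gamma_j^*|\Bigr)
$$

in absolute value. The third contributes zero, and the fourth $O(|\Delta|\kappa^{-T/2})$. Choose $L$ large, and then $U$ small. The normalizing constant $Ee^{LZ_s}$ is bounded above and away from zero on $U$, so

$$
E(\Delta'S)\ge c|\Delta|^2-c'|\Delta|\,\kappa^{-T/2}. \tag{6.4}
$$

The same expansion applies to each coordinate of $S$. Its martingale part is $T^{-1}$ times a sum of at most $2T$ martingale differences. By (6.2) and Minkowski's inequality these are bounded in $L^2$. The terms proportional to $\Delta$ are $O(|\Delta|)$ in $L^{3/2}$, by (6.2), Hölder's inequality and the sixth moments of $X_t$. The end term is geometrically small. Therefore

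$$
\|S\|_{3/2}\le c'\bigl(|\Delta|+T^{-1/2}\bigr). \tag{6.5}
$$

*Step 3: iteration.* We use stochastic approximation (Robbins and Monro, 1951) with growing batches. Add $\alpha S$ to $(\tilde\mu,L\tilde\phi)$, and project onto a small closed ball about $(\mu^*,L\phi^*)$. Choose the ball so that Step 1 applies on it, and shrink $U$ so that the true $(\mu,L\phi)$ lies in it. Projection does not increase the error.

The gradient of $|x|^{3/2}$ is Hölder continuous with exponent $1/2$. Hence

$$
|\Delta-\alpha S|^{3/2}\le|\Delta|^{3/2}-\tfrac32\alpha|\Delta|^{-1/2}\Delta'S+c'|\alpha S|^{3/2},
$$

where the middle term is read as zero at $\Delta=0$. For small fixed $\alpha$, (6.4) and (6.5) give a constant $\chi<1$ with

$$
E|\Delta_{\rm new}|^{3/2}\le\chi|\Delta|^{3/2}+c'T^{-3/4}. \tag{6.6}
$$

Start at the starred point and make successive updates on disjoint stretches of length $3T_i$. Here $T_i=\lceil T_0\lambda^i\rceil$, with $T_0$ large, $\lambda>1$ and $\chi\lambda^{3/4}<1$. Discard the first third of each stretch.

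Given the history before a stretch, the state after the discarded part is Gaussian. Its expected total variation distance from the stationary law is $O(e^{-cT_i})$, uniformly on $U$. Reweighting that state to have its stationary law leaves all later conditional laws unchanged. Since the errors are bounded, this alters the expected new error by $O(e^{-cT_i})$. So (6.6) yields

$$
E|\Delta_{i+1}|^{3/2}\le\chi\,E|\Delta_i|^{3/2}+c'T_i^{-3/4}.
$$

Thus $E|\Delta_{i+1}|^{3/2}=O(T_i^{-3/4})$. The last complete stretch has $T_i\ge cn$, which proves the theorem. ∎

## 7. Discussion

For a long Gaussian state-space series, the question of what is lost by not modeling a BCMAR mechanism has an exact answer. Under (A1)–(A3), dropping the data after the first gap is unnecessary when $\varepsilon<\varepsilon_c$. The unavoidable loss is that of adding white noise with covariance $\Omega$. At and above $\varepsilon_c$, root-$n$ inference about the mean needs further assumptions on the mechanism. The mechanisms (3.7) that force these bounds are contiguous to missingness completely at random, so no test can reliably rule them out.

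Normality is used for the lower bound and for the tilting argument of Section 6. The guarantee of Section 3.1 needs only innovations that have conditional mean zero and identity covariance given $(\mathcal H_{t-1},M_t)$. The bound $\varepsilon$ applies to conditional probabilities given a partly unobserved history. It is an assumption, and it may exceed the observed fraction of gaps. Equation (1.2) shows the price of choosing it conservatively.

Several questions remain. The exact variance is proved for known dynamics. With unknown dynamics we obtain the threshold and the rate, locally and for scalar ARMA models, but not the constant. We have not determined the slower rates that may be attainable above the threshold. The lower bound does not cover singular $F$, which includes pure autoregressions, where a finite run of observed values removes all dependence on earlier gaps. Finally, BCMAR also allows part of a block to be missing at random given the rest, and the information in such blocks has still to be determined.
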